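# On the Complexity of Teaching Circuits

Claude

*Autonomous unpublished manuscript*

Goldman and Kearns asked whether polynomial-size monotone circuits have polynomial teaching dimension. We settle the question for a learner that is told the size of the target, as it is in their bounds for DNF formulas. Even among the functions with *exactly* the same circuit size, a teacher may have to reveal an inverse-polynomial fraction of the truth table. We then determine what it costs to make circuits teachable. There is a size measure, within a factor $O(n/\log n)$ of circuit size, under which every function has a teaching sequence of polynomial length, and no smaller factor is possible. We also show that the anti-checkers of Lipton and Young and the hypothesis size in the circuit learning algorithm of Bshouty *et al.* are optimal. These results hold for both monotone and general circuits and use no unproved assumption.

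## 1. INTRODUCTION

One might expect that a helpful teacher can convey a concept with about as many examples as it takes bits to write the concept down. Goldman and Kearns [11] confirmed this for several simple classes and asked whether it remains true for powerful ones, naming polynomial-size monotone circuits. Their bounds for DNF formulas depend on one concession: the learner knows the size of the target. Without it, a learner with gates to spare can hide an exception almost anywhere. The known exponential lower bounds for circuits [2, 18] concern classes defined by a size bound that the target need not attain. In this paper we study what happens when there are no gates to spare.

We first show that knowing the size does not help. For infinitely many $n$ there is an $s\le n^{O(1)}$ such that the functions whose smallest monotone circuit has exactly $s$ gates have teaching dimension $2^n/n^{O(1)}$.

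The reason is that *adding errors can make a concept simpler*. Informally, let $A$ be a random set of $2n$ points of $\mathbb F_2^n$, and let $v\neq0$. To describe $A\cup(A+v)$ we spend $n$ bits on $v$ and save one bit on each point of $A$. So this wrong concept is shorter than $A$, for every $v$. A negative example excludes at most $2n$ choices of $v$, and a positive example excludes none. Circuit size is understood far too coarsely for this calculation to be repeated, let alone for two sizes to be shown equal. We get around this with an averaging argument and a walk that keeps returning to a narrow range of sizes.

We then determine how much of a concept's complexity examples can reveal. If every sample of $\Lambda s\log s$ examples of $f$ fits a circuit of size $s$, then $f$ may have size $\Theta(sn/\log\Lambda)$, and no more. This ratio turns out to be the exact price of teachability. We construct a size measure that overcharges each function by at most a factor $O(n/\log\Lambda)$, and under which a function of circuit size $s\ge n$ is the unique smallest concept consistent with $3\Lambda s\log s$ of its examples.

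Finally, we draw three consequences.

- Teaching all circuits of size at most $s=n^C$ with polynomially many examples takes between $\log s-O(\log n)$ and $\lceil\log s\rceil$ bits of trusted information, whether or not the size is disclosed as well. The implied constant does not depend on $C$.
- Learning circuits of size $s$ from membership and equivalence queries, with hypotheses of size $\alpha s$, takes $s\log s\cdot2^{\Theta(n/\alpha)}$ queries.
- A learner that chooses a smallest consistent formula, branching program or small-weight threshold network may need $2^{\Omega(n/\log n)}$ examples, even when the target is a monotone DNF formula.

## 2. TEACHING WITH KNOWN SIZE

A *circuit* is built from AND and OR gates of fan-in two and from NOT gates, with the constants available as inputs. It is *monotone* if it has no NOT gates. Our statements can be read in either of two ways, and the proofs cover both.

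- In the *general* reading, a *concept* is any function $f:\{0,1\}^n\to\{0,1\}$, and $\mathrm{size}(f)$ is the least number of gates in a circuit for $f$.
- In the *monotone* reading, concepts are monotone functions, and $\mathrm{size}(f)$ refers to monotone circuits.

Adding irrelevant variables does not change the size. Logarithms are to base 2, and $n$ is assumed sufficiently large.

A *sample* of $f$ is a set of examples $(x,f(x))$. It is a *teaching sequence* for $f$ in a class $\mathcal C$ if no other member of $\mathcal C$ is consistent with it. The *teaching dimension* of $\mathcal C$ is the least $q$ such that every member has a teaching sequence of at most $q$ examples [11, 19].

We model *trusted information* [15] as a coloring of the concepts. The learner is told the color of the target and disregards concepts of other colors. With $L$ colors this amounts to $\lceil\log L\rceil$ bits.

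We use two classical results of Shannon and Lupanov (see [22, Chap. 4]).

*Fact 1.* For $s\ge n$, at most $2^{s\log s+O(s)}\le2^{2s\log s}$ functions of $n$ variables have circuits of at most $s$ gates.

*Fact 2.* Every function of $u$ variables has a general circuit of $O(2^u/u)$ gates.

Section 3 discusses earlier work. Section 4 proves the lower bound for concepts of one exact size. Section 5 proves the tight bounds and their consequences, and Section 6 gives a summary and open problems.

## 3. RELATED WORK

Servedio [18] answered the question of Goldman and Kearns for a learner that knows only a polynomial bound on the size of the monotone circuit, by proving an exponential lower bound. The closest recent work is that of Back de Luca and Fountoulakis [2]. They show that every target becomes exponentially hard to teach once the class is slightly enlarged. One extra gate is enough for threshold circuits, while for bounded fan-in $k$ extra gates give the bound $2^{\Omega(\min(n,k))}$. Their wrong concepts are made by adding gates to the target. Ours have the same size as the target or are smaller.

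Learners that prefer simple concepts were studied by Balbach [3] and by Telle, Hernández-Orallo, and Ferri [21]. Gao, Ries, Simon, and Zilles [10] allow arbitrary preferences. Wigderson and Yehudayoff [23] showed that every finite class $\mathcal C$ can be arranged in $O(\log|\mathcal C|)$ layers so that $O(\log|\mathcal C|)$ examples separate each concept from the others in its own and earlier layers. Our Lemma 6 is a weighted form of their argument. Theorem 7 adds that the order can follow circuit size, at all sizes at once, with the least possible distortion. The idea of enlarging a class by concepts that are locally consistent with it also appears in the work of Chase and Freitag [8].

Lipton and Young [17] used the minimax theorem to show that a function needing much more than $sn$ gates has a small sample, an *anti-checker*, that fits no circuit of size $s$. Bshouty, Cleve, Gavaldà, Kannan, and Tamon [6] learn circuits from equivalence queries, using hypotheses $O(n/\log n)$ times larger than the target. Lemma 3 and the upper bound in Corollary 9 are their arguments, which we include with explicit parameters. To our knowledge the matching lower bounds are new. The link between such samples and query learning is due to Hegedüs [13] and Hellerstein *et al.* [14].

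Our lower bounds rest on the fact that a sparse set is cheaper to store approximately than exactly, which goes back to Bloom [5] and Carter *et al.* [7]. Lemma 4 uses the cascade of filters described by Chazelle *et al.* [9]; circuit bounds of this kind for partial functions go back to Sholomov [20]. We pass to monotone circuits by the slice functions of Berkowitz [4].

## 4. CONCEPTS OF EXACTLY THE SAME SIZE

### 4.1. *Slice Functions*

We first turn arbitrary functions into monotone ones. The relations between sizes that we need will hold up to additive terms.

Let $n(t)=t+O(\log t)$ be the least $n$ with $\binom n{\lfloor n/2\rfloor}\ge2^t$. The *middle layer* consists of the strings of length $n(t)$ with $m=\lfloor n(t)/2\rfloor$ ones. For $x$ in this layer, let $\rho(x)\in\{0,1\}^t$ be its lexicographic rank modulo $2^t$. The map $\rho$ is onto, and both $\rho$ and a right inverse of it are computable in polynomial time.

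For $h:\{0,1\}^t\to\{0,1\}$, let $h^\uparrow$ be the monotone function that is 0 below the middle layer, 1 above it, and $h\circ\rho$ on it. Write $\|h\|=\mathrm{size}(h^\uparrow)$. Distinct functions $h$ give distinct concepts $h^\uparrow$. An example of $h^\uparrow$ constrains at most one value of $h$.

**LEMMA 1.** *There is an absolute integer $e\ge5$ such that the following hold for large $t$, with $p=t^{e-1}$.*

(a) *If $h$ is computed from its literals by $z$ AND and OR gates, then $\|h\|\le z+p$. If $h$ has any circuit of $z$ gates, then $\|h\|\le2z+p$.*

(b) *Both $\|h\wedge h'\|$ and $\|h\vee h'\|$ are at most $\|h\|+\|h'\|+1$.*

(c) *If $h=h'\circ\pi$, where $\pi:\{0,1\}^t\to\{0,1\}^{t-1}$ has a circuit of $z$ gates, then $\|h\|\le\|h'\|+2z+p$.*

*Proof.* Let $\mathrm{Th}_m$ be the function "at least $m$ ones," which has monotone circuits of quadratic size. On the middle layer, $\neg x_i$ equals $\mathrm{Th}_m$ of the other variables. By De Morgan's laws, a circuit of $z$ gates can be simulated by $2z$ monotone gates that receive, and produce, each value together with its complement. Hence a monotone circuit of polynomial size produces all literals of $\rho(x)$ on the middle layer.

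If a circuit $\Gamma$ agrees with $h\circ\rho$ on that layer, then $(\Gamma\wedge\mathrm{Th}_m)\vee\mathrm{Th}_{m+1}$ computes $h^\uparrow$. This gives (a). For (c), simulate $\pi$ and then the right inverse of the rank map for $t-1$, and feed the result to a smallest circuit for $h'^\uparrow$. Part (b) holds because $\uparrow$ commutes with $\wedge$ and $\vee$. ∎

### 4.2. *The Lower Bound*

We allow the learner trusted information in addition to the size. Using a single color gives the result stated in the introduction. Put $c_0=2e+5$.

**THEOREM 2.** *Let $0<\varepsilon<1$, and let $C\ge c_0+4/\varepsilon$ be an integer. For each $n$, color the concepts of $n$ variables arbitrarily with at most $n^{C-c_0}$ colors. Then for every large $n$ there are an $s\le n^C$ and a color such that the concepts of that color and of size exactly $s$ have teaching dimension at least*

$$2^{(1-\varepsilon)n}.$$

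*For infinitely many $n$ the bound improves to $2^n/n^{O(C)}$.*

*Proof.* The plan is to build a random family of concepts with two kinds of moves. Each move is very unlikely to change the label of any fixed instance. Moves of the first kind eventually lower the size, and moves of the second kind can never lower it by much. Playing one kind against the other forces a size to repeat.

Let $T$ be a large integer, and put

$$R=T^{C-4},\qquad r=RT^2,\qquad w=T^e,\qquad \ell=\lceil\log 2r\rceil .$$

We consider functions of pairs $(i,z)$, where $i\in\{1,\dots,2^\ell\}$ is written with $\ell$ bits, $z\in\mathbb F_2^d$, and $d\le T$. Thus $t=\ell+d\le2T$, and $p=o(w)$ in Lemma 1. Implied constants may depend on $C$ and $\varepsilon$.

*Step 1: A dimension whose last coordinate is expensive.* For $a=(a_1,\dots,a_r)\in(\mathbb F_2^d)^r$, let $h_a$ be the indicator of $\{(i,a_i):i\le r\}$. Let $E(d)$ be the mean of $\|h_a\|$ for uniformly random $a$. At $d=T$ there are $2^{rT}$ such functions, so Fact 1 gives

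$$E(T)\ge(1-o(1))\frac{rT}{\log(rT)}=(1-o(1))\frac{rT}{(C-1)\log T}.$$

For an upper bound, split the $t$ variables into $\lceil t/b\rceil$ groups of at most $b=\lfloor\log(r/T)\rfloor$ variables. All minterms of all groups can be computed with $O(t2^b)=O(r)$ gates. After that, each of the $r$ points costs at most $\lceil t/b\rceil$ gates. For $d_0=\lceil(1-\varepsilon/2)T\rceil$, Lemma 1(a) therefore gives

$$E(d_0)\le(1+o(1))\frac{(1-\varepsilon/2)\,rT}{(C-3)\log T}.$$

Since $(C-3)/(C-1)>1-\varepsilon/2$, we have $E(T)-E(d_0)=\Omega(rT/\log T)$. So we can fix $d$ with $d_0<d\le T$ and

$$E(d)-E(d-1)=\Omega(r/\log T).\tag{1}$$

Let $n$ be any integer with $n(\ell+d)\le n\le2T$. We regard each $h^\uparrow$ as a concept of $n$ variables and give $h$ its color. Let $L=n^{C-c_0}$ and $K=2wL$. By the choice of $c_0$,

$$w(K+1)=O(T^{C-5})<R.\tag{2}$$

*Step 2: Errors that lower the size.* Divide $\{1,\dots,r\}$ into $R$ blocks of $T^2$ consecutive indices, and let $\beta(i)$ be the block containing $i$. Choose $a_1,\dots,a_{2r}\in\mathbb F_2^d$ and nonzero $v_1,\dots,v_R\in\mathbb F_2^d$ independently and uniformly. For $0\le k\le r$ and $0\le j\le R$, let $h_{k,j}$ be the indicator of

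$$\{(i,a_i):i\le r+k\}\ \cup\ \{(i,a_i+v_{\beta(i)}):i\le r,\ \beta(i)\le j\}.$$

Raising $j$ doubles the points of one block, and raising $k$ adds a fresh point. All these functions satisfy $\|h_{k,j}\|=O(rT)$, which is at most $\min(T^C,n^C)$.

Let $\pi_\beta:\mathbb F_2^d\to\mathbb F_2^{d-1}$ be the following linear surjection with kernel $\{0,v_\beta\}$. Take the first coordinate $u$ at which $v_\beta$ is 1, form $z+z_uv_\beta$, and delete coordinate $u$. Put $\pi(i,z)=(i,\pi_{\beta(i)}(z))$ for $i\le r$ and $\pi(i,z)=(i,0)$ otherwise. This map has a circuit of $O(RT)$ gates.

We have $h_{0,R}=h_{a'}\circ\pi$, where $a'_i=\pi_{\beta(i)}(a_i)$, and $a'$ is uniform in $(\mathbb F_2^{d-1})^r$. By Lemma 1(c) and (1),

$$\mathbb E\big[\|h_{0,0}\|-\|h_{0,R}\|\big]\ge\Omega(RT^2/\log T)-O(RT)-p\ge2R .$$

The difference never exceeds $T^C=RT^4$. So with probability at least $T^{-4}$,

$$\|h_{0,R}\|\le\|h_{0,0}\|-R.\tag{3}$$

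*Step 3: Two concepts of equal size.* Raising $k$ or $j$ by one adds a set of at most $T^2$ new points. This is done by an OR with the indicator of that set, and undone by an AND with its complement. Both have circuits of $O(T^3)$ gates. By Lemma 1(a) and (b),

$$\text{raising }k\text{ or }j\text{ by one changes }\|h_{k,j}\|\text{ by at most }w.\tag{4}$$

Moreover, any number of fresh points can be removed at once, by an AND with the predicate $i\le r+k$. Hence

$$\|h_{k',j}\|\ge\|h_{k,j}\|-w\qquad\text{for all }k'\ge k.\tag{5}$$

Fix an outcome satisfying (3), and let $s_0=\|h_{0,0}\|$. Walk from $(0,0)$ by the following rule. At $(k,j)$, raise $j$ by one if $\|h_{k,j}\|\ge s_0$, and otherwise raise $k$ by one. Stop when $j=R$ or $k=K+1$.

The first move raises $j$. By (4), the size just after any move that raises $j$ is at least $s_0-w$. By (5), the size is therefore at least $s_0-2w$ throughout the walk.

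Suppose the walk stops at $(k,R)$ with $k\le K$. Then (4) and (2) give

$$\|h_{0,R}\|\ge s_0-w-wK>s_0-R,$$

contradicting (3). So the walk raises $k$ exactly $K+1$ times. It does so from positions whose sizes lie in $\{s_0-2w,\dots,s_0-1\}$. There are at most $2wL=K$ combinations of such a size with a color. Hence there are positions $(k,j)$ and $(k',j')$, with $k<k'\le K$ and $j\le j'<R$, whose functions have the same size and the same color.

*Step 4: The teacher cannot separate them.* There are at most $R^4$ such pairs of positions. So for one fixed pair, $h=h_{k,j}$ and $h'=h_{k',j'}$ agree in size and color with probability at least $\delta=T^{-4}R^{-4}$. Fix values of $a_1,\dots,a_{r+k}$ and $v_1,\dots,v_j$ for which the conditional probability is still at least $\delta$. These values determine $h$. We take $h^\uparrow$ as the target.

The remaining random choices always give $h'\ne h$, because $k'>k$. On the other hand, $h'$ differs from $h$ at a given point $(i,z)$ only if one particular unfixed vector, $a_i$ or $v_{\beta(i)}$, takes one particular value. This has probability at most $1/(2^d-1)$.

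Consider any sample of $h^\uparrow$ with fewer than $\delta(2^d-1)$ examples. It eliminates $h'^\uparrow$ with probability less than $\delta$. So it is consistent with another concept of the same size and color, and the teaching dimension is at least

$$\delta(2^d-1)=2^d/T^{O(C)}.$$

Given a large $n$, choose $T=n-O(\log n)$ with $n(\ell+T)\le n$. Since $d>(1-\varepsilon/2)T$, the first bound follows. For the second, start from any large $T$ and take $n=n(\ell+d)=d+O(C\log T)$. ∎

Step 4 applies equally to the pair $h_{0,0},h_{0,R}$ and the event (3). The same numbers of examples may therefore be needed just to eliminate the concepts *strictly smaller* than the target.

## 5. COMPUTING THE PRICE OF TEACHABILITY

### 5.1. *The Size That a Teacher Can Force*

Say that $f$ is *$(s,q)$-simple* if every sample of at most $q$ examples of $f$ is consistent with a concept of size at most $s$. With $q$ examples, no teacher can convince a learner that such an $f$ needs more than $s$ gates. We begin with the known upper bound [6, 17].

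**LEMMA 3.** *Let $s\ge n$.*

(a) *Let $\nu$ be a distribution on concepts, and let $k$ be odd with $(4\eta)^{k/2}<2^{-n}$. Then some majority of $k$ concepts from the support of $\nu$ gives every instance a label whose $\nu$-probability exceeds $\eta$.*

(b) *If $32\le\Lambda\le2^n$ and $f$ is $(s,\Lambda s\log s)$-simple, then $\mathrm{size}(f)=O(sn/\log\Lambda)$.*

*Proof.* (a) Draw the $k$ concepts independently from $\nu$. An instance has at most one label of probability at most $\eta$, and that label wins the vote with probability at most $2^k\eta^{k/2}<2^{-n}$. Take a union bound over the instances.

(b) Put $\eta=4/\Lambda$ and $q=\lfloor\Lambda s\log s\rfloor$. Under every distribution on instances, some concept of size at most $s$ has error at most $\eta$ with respect to $f$. Otherwise $q$ random examples would eliminate all such concepts with probability at least $1-2^{2s\log s}\exp(-\eta q)>0$.

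By the minimax theorem, there is a distribution $\nu$ on these concepts that errs with probability at most $\eta$ at every instance. By (a), $f$ is a majority of $k=O(n/\log\Lambda)$ of them. The majority itself costs $O(k^2)=O(ks)$ monotone gates. ∎

For the lower bound we need to fit samples of a sparse set economically.

**LEMMA 4.** *Let $P,Q\subseteq\{0,1\}^t$ be disjoint, with $t\le n$, $|P|\le r$ and $|Q|\le q$, where $2\le r\le q\le4^n$. Some general circuit with*

$$O\!\left(\frac{r\log(2q/r)}{\log r}+n^3\right)$$

*gates accepts all of $P$ and rejects all of $Q$.*

*Proof.* Let $X$ have at most $m$ points, where $m\ge1$, and let $Y$ be disjoint from $X$. A random linear map $M:\mathbb F_2^t\to\mathbb F_2^{\lceil\log4m\rceil}$ sends a given point of $Y$ into $M(X)$ with probability at most $1/4$. So for some $M$, the test "$My\in M(X)$" accepts all of $X$ and at most a quarter of $Y$. Call this test a *filter for $X$ against $Y$*. For $m\le r$ it has $O(m/\log(4m)+n^2)$ gates, by Fact 2.

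Take $\lceil\log_4(q/r)\rceil$ filters for $P$, each against the points of $Q$ that pass the earlier ones. Their AND accepts $P$ and at most $r$ points of $Q$. It remains to separate two sets $P,Q$ of at most $m=r$ points each.

Let $F$ be a filter for $P$ against $Q$, and let $Q'$ be the part of $Q$ that it accepts. Let $F'$ be a filter for $Q'$ against $P$, and let $P'$ be the part of $P$ that it accepts. If $G$ accepts $P'$ and rejects $Q'$, then $F\wedge(\neg F'\vee G)$ accepts $P$ and rejects $Q$. Since $|P'|,|Q'|\le m/4$, we obtain $G$ recursively. The recursion ends after $O(n)$ rounds and uses $O(r/\log r+n^3)$ gates in all. ∎

**THEOREM 5.** *Let $n^e\le s\le2^{n/4}$ and $32\le\Lambda\le2^n$. The largest size of an $(s,\Lambda s\log s)$-simple concept is*

$$\Theta\!\left(\frac{sn}{\log\Lambda}\right).$$

*Proof.* The upper bound is Lemma 3(b). For the lower bound, take $t=n-O(\log n)$ with $n(t)\le n$. Put

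$$q=\Lambda s\log s,\qquad r=\lfloor\gamma s\log s/\log\Lambda\rfloor,$$

where $\gamma>0$ is a small absolute constant. Then $\log r\ge\frac12\log s$ and $\log(2q/r)=O(\log\Lambda+\log(1/\gamma))$.

Let $h$ be the indicator of any set $P$ of $r$ points of $\{0,1\}^t$. Given at most $q$ examples of $h^\uparrow$, let $Q$ be the image under $\rho$ of the negative instances in the middle layer. By Lemmas 4 and 1(a), the sample is consistent with a concept of size

$$O\big(\gamma\log(1/\gamma)\,s\big)+O(n^{e-1}).$$

For small $\gamma$ this is at most $s$. So every such $h^\uparrow$ is $(s,q)$-simple.

There are at least $(2^t/r)^r\ge2^{rn/2}$ choices of $P$. By Fact 1, one of them has $\|h\|\ge rn/(5\log(rn))$. Since $\log(rn)=O(\log s)$, this is $\Omega(sn/\log\Lambda)$. ∎

In particular, suppose that a learner always returns a circuit within a factor $o(n/\log n)$ of the smallest consistent one. Then polynomially many examples cannot teach it every polynomial-size circuit, even if it has agreed on a code with the teacher.

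### 5.2. *A Teachable Size Measure*

Forcing a large size is much less than identifying a concept. We now show that identification costs no more.

Write $|f|=\max(\mathrm{size}(f),n)$, and give each concept $g$ the weight $2^{-3|g|\log|g|}$. By Fact 1 the total weight is at most 1, and for each integer $s\ge n$,

$$\text{the concepts with }|g|>s\text{ have total weight at most }2^{-s\log s}.\tag{6}$$

Let $\mu(S)$ be the total weight of the concepts consistent with a sample $S$. For $\Lambda\ge2$, define

$$\Psi(f)=\max_{S\text{ a sample of }f}\left(\log\frac1{\mu(S)}-\frac{|S|}\Lambda\right).$$

Thus $\Psi(f)$ measures how many bits of the complexity of $f$ a teacher can exhibit, after paying $1/\Lambda$ of a bit for each example. Let $S_f$ be a sample attaining the maximum.

**LEMMA 6.** *We have $0\le\Psi(f)\le3|f|\log|f|$ and $|S_f|\le3\Lambda|f|\log|f|$. Every concept $g\neq f$ consistent with $S_f$ satisfies*

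$$\Psi(g)\ge\Psi(f)+\tfrac12\log\Lambda .$$

*Proof.* The empty sample shows that $\Psi(f)\ge0$. Also $\mu(S_f)$ is at least the weight of $f$. Together these give the first assertion.

Choose $x$ with $g(x)\ne f(x)$. By the maximality of $S_f$, adding $(x,f(x))$ to it retains at least a fraction $2^{-1/\Lambda}$ of the weight. So adding $(x,g(x))$ retains at most a fraction $1-2^{-1/\Lambda}\le1/\Lambda$. The latter sample is a sample of $g$. Hence $\Psi(g)\ge\Psi(f)+\log\Lambda-1/\Lambda$, which suffices. ∎

**THEOREM 7.** *Let $n\le\Lambda\le2^n$. There is an integer-valued function $\sigma$ on concepts such that, for every $f$:*

(a) *$|f|\le\sigma(f)\le O(n/\log\Lambda)\,|f|$;*

(b) *$f$ has a teaching sequence of at most $3\Lambda|f|\log|f|$ examples in the class $\{g:\sigma(g)\le\sigma(f)\}$;*

(c) *this class has VC dimension $O(|f|\log|f|)$.*

*Conversely, suppose that $|f|\le\sigma(f)\le\alpha|f|$ for all $f$, and that (b) holds for all $f$ of size at most $n^{e+2}$. Then $\alpha=\Omega(n/\log\Lambda)$.*

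*Proof.* Let $y(f)\ge n$ be the real solution of

$$3y\log y=\Psi(f)+3n\log n .$$

By Lemma 6, $y(f)\le2|f|$. Put

$$\sigma(f)=\lceil Dn\,y(f)/\log\Lambda\rceil,$$

where $D\ge18$ is a sufficiently large absolute constant.

(a) The upper bound is immediate. For the lower bound, let $s=8\lceil y(f)\rceil$, so that $\Psi(f)\le\frac38s\log s$. If a sample $S$ of $f$ has at most $\frac12\Lambda s\log s$ examples, then

$$\log(1/\mu(S))\le\Psi(f)+|S|/\Lambda\le\tfrac78s\log s .$$

By (6), some concept of size at most $s$ is consistent with $S$. So $f$ is $(s,\frac12\Lambda s\log s)$-simple, and Lemma 3(b) gives $|f|=O(n\,y(f)/\log\Lambda)$. For large $D$ this is at most $\sigma(f)$.

(b) Let $g\ne f$ be consistent with $S_f$. Every concept has $y\le4^n$, and on $[n,4^n]$ the derivative of $3y\log y$ is at most $9n$. Lemma 6 therefore gives $y(g)\ge y(f)+\log\Lambda/(18n)$, and so $\sigma(g)\ge\sigma(f)+1$.

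(c) If $\sigma(g)\le\sigma(f)$, then $y(g)\le y(f)+1$, so $\Psi(g)=O(|f|\log|f|)$. If $m$ instances are shattered, one of their $2^m$ labelings $S$ has $\mu(S)\le2^{-m}$. A member $g$ of the class with these labels has $\Psi(g)\ge m-m/\Lambda$. Hence $m=O(|f|\log|f|)$.

For the converse, put $\Lambda'=n^2\Lambda$. We may assume that $\Lambda'\le2^n$, since otherwise the claim follows from $\alpha\ge1$. Let $s=n^e$, and let $f$ be an $(s,\Lambda's\log s)$-simple concept of size $\Theta(sn/\log\Lambda')$, as given by Theorem 5. The teaching sequence in (b) has fewer than $\Lambda's\log s$ examples. So some $g$ of size at most $s$ is consistent with it. Either $g=f$ or $\sigma(g)>\sigma(f)$, and in both cases

$$\alpha s\ge\sigma(g)\ge\sigma(f)\ge|f|=\Omega(sn/\log\Lambda).\qquad∎$$

Consider the learner that returns a consistent concept of least $\sigma$. It identifies $f$ from $S_f$, and it keeps its answer when further correct examples are added. This is the criterion of Goldman and Mathias [12] for the absence of collusion. By (c), its hypotheses also come from a class with the same VC dimension bound, $O(|f|\log|f|)$, that Fact 1 gives for a learner returning a smallest consistent circuit.

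### 5.3. *Trusted Information*

Theorem 2 shows that, for concepts of size at most $s=n^C$, the exact size together with $\log s-c_0\log n$ further trusted bits is not enough. This is nearly sharp, and the theorem fails if the size is replaced by a suitable approximation to it.

**COROLLARY 8.** (a) *For $s\ge n$, the concepts of size at most $s$ can be colored with $s$ colors so that each color class has teaching dimension at most $3s^8\log s$.*

(b) *For each fixed $0<\varepsilon<1$ there is an integer-valued $\tau$ with $|f|\le\tau(f)\le(1+\varepsilon)|f|$ such that each class $\{f:\tau(f)=k\}$ has teaching dimension $k^{O(1/\varepsilon)}$.*

*Proof.* (a) Take $\Lambda=s^7$, and color $f$ by $\lfloor2\Psi(f)/\log\Lambda\rfloor\le6s/7$. By Lemma 6, every other concept consistent with $S_f$ has a larger color.

(b) Let $s_0=n-1$ and $s_{i+1}=\lceil(1+\varepsilon/4)s_i\rceil$. For $s_{i-1}<|f|\le s_i$, use $\Lambda=s_i^{25/\varepsilon}$ and put

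$$\tau(f)=s_i+\lfloor2\Psi(f)/\log\Lambda\rfloor.$$

Then $s_i\le\tau(f)<s_{i+1}\le(1+\varepsilon)|f|$. So $\tau(f)$ determines $i$, and Lemma 6 applies as in (a). ∎

### 5.4. *Membership and Equivalence Queries*

In Angluin's model [1] the learner may ask for the label of an instance, or propose a hypothesis and receive a counterexample. It succeeds when it proposes the target. We consider deterministic learners with unlimited computing power.

**COROLLARY 9.** *There is a constant $\gamma>0$ such that the following holds for $n^e\le s\le2^{n/4}$ and $1\le\alpha\le\gamma n$. The number of queries needed to learn the concepts of size at most $s$, using hypotheses of size at most $\alpha s$, is*

$$s\log s\cdot2^{\Theta(n/\alpha)}.$$

*Proof.* By Theorem 5, for some $\Lambda=2^{\Omega(n/\alpha)}$ there is an $(s,\Lambda s\log s)$-simple concept $f$ of size greater than $\alpha s$. Answer all queries according to $f$. Every permitted hypothesis differs from $f$, so each answer is one example of $f$. After $\lfloor\Lambda s\log s\rfloor$ queries, some target of size at most $s$ agrees with all the answers, and it has not been proposed.

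For the upper bound, choose an odd $k=\Omega(\alpha)$ such that a majority of $k$ concepts of size at most $s$ has size at most $\alpha s$. Put $\eta=2^{-2n/k}/5$. Apply Lemma 3(a) to the uniform distribution on the remaining candidates, and propose the resulting majority. Any counterexample eliminates more than a fraction $\eta$ of the candidates. So $O(\eta^{-1}s\log s)$ queries suffice. ∎

For $n^e\le s\le n^{O(1)}$, polynomially many queries therefore suffice exactly when $\alpha=\Omega(n/\log n)$. The hypothesis size of Bshouty *et al.* [6] cannot be improved by more than a constant factor, even with membership queries.

### 5.5. *Other Representations*

Goldman and Kearns teach a monotone DNF formula with one example per literal and one per term, provided that the learner considers only monotone DNF formulas with no more terms. The same targets become hard in almost any richer language.

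**THEOREM 10.** *Let $n$ be even and $1\le\beta,\beta'\le n$. Consider any size measure with these two properties:*

- *for $n\le k\le n^4$, at most $2^{\beta k}$ functions have size at most $k$;*
- *a function computed by a monotone formula with $z$ leaves has size at most $\beta'z$.*

*Then there is a monotone DNF formula with at most $n^3+n$ terms for which $2^{\Omega(n/(\beta\beta'))}/n^3$ examples are needed to eliminate all functions of smaller size.*

*Proof.* Let $m=n/2$ and $r=n^3$, and name the variables $x_{i,0},x_{i,1}$ for $i\le m$. By the Gilbert–Varshamov bound there is a linear code $Z\subseteq\mathbb F_2^m$ of dimension at least $m/4$ and distance at least $m/10$. For a set $A$ of $r$ codewords, put

$$f_A=\bigvee_{i}(x_{i,0}\wedge x_{i,1})\ \vee\ \bigvee_{a\in A}\ \bigwedge_{i\le m}x_{i,a_i}.$$

There are more than $2^{rn/10}$ such functions. Fix one of size greater than $rn/(10\beta)$.

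An instance with exactly one 1 in each pair encodes a word $z\in\mathbb F_2^m$. Membership in $Z$ is an AND of at most $m$ parities, so it has a formula with $O(n^3)$ leaves and negations only at the leaves. Substitute $x_{i,1}$ for $z_i$ and $x_{i,0}$ for $\neg z_i$, and take the AND with $\bigwedge_i(x_{i,0}\vee x_{i,1})$. Call this monotone formula $Z^+$. For a list $I$ of coordinates, put

$$g_I=\bigvee_i(x_{i,0}\wedge x_{i,1})\ \vee\ \Big(Z^+\wedge\bigvee_{a\in A}\ \bigwedge_{i\in I}x_{i,a_i}\Big).$$

This differs from $f_A$ only at encodings of words of $Z\setminus A$ that agree on $I$ with a word of $A$.

Given $q\ge1$ examples, let $I$ consist of $u=\lceil10\ln(2qr)\rceil$ independent random coordinates. Then $g_I$ is inconsistent with the examples with probability at most $qr(0.9)^u<1$. Its size is $O(\beta'r\log(qr))$. This is less than the size of $f_A$ unless $\log(qr)=\Omega(n/(\beta\beta'))$. ∎

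We may take $\beta=O(\log n)$ and $\beta'=O(1)$ for formulas, monotone formulas, branching programs, and threshold networks with polynomially bounded integer weights, the last measured by their number of wires.

## 6. CONCLUSIONS AND OPEN PROBLEMS

Telling the learner the size of the target makes monotone DNF formulas teachable, but it does not do so for circuits. A learner that prefers small circuits can be taught only if it will sometimes pass over a consistent circuit that is smaller by a factor of order $n/\log n$, and this concession is sufficient. Table I collects the bounds, in the parameter ranges stated above.

**TABLE I. Summary of Results for Monotone and General Circuits**

| Quantity | Lower bound | Upper bound |
|---|---|---|
| Teaching dimension at the worst exact polynomial size | $2^n/n^{O(1)}$, for infinitely many $n$ | $2^n$ |
| Trusted bits for polynomial teaching, sizes up to $s=n^C$ | $\log s-O(\log n)$ | $\lceil\log s\rceil$ |
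| Largest size of an $(s,\Lambda s\log s)$-simple concept | $\Omega(sn/\log\Lambda)$ | $O(sn/\log\Lambda)$ |
| Distortion of a size measure with polynomial teaching sequences | $\Omega(n/\log n)$ | $O(n/\log n)$ |
| Queries with hypotheses of size $\alpha s$ | $s\log s\cdot2^{\Omega(n/\alpha)}$ | $s\log s\cdot2^{O(n/\alpha)}$ |

Several questions remain. Our hard targets come from counting, and we know no explicit one. We also do not know whether a typical function of circuit size at most $s$ is hard to teach; for DNF formulas the average teaching dimension is polynomial [16]. Finally, we have no efficient way to compute the measure $\sigma$ of Theorem 7. Is there a representation, polynomially equivalent to circuits and with polynomial-time syntax and evaluation, in which every concept has a polynomial teaching sequence among the concepts of no greater length?
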